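# Mechanisms for Collaborative Federated Learning: When Data Splitting Pays, and by How Much

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies agents in a collaborative learning system who divide their data among fake identities. Qi and Zhu (2024) proved that such splitting is profitable under the multi-choice Shapley value with linear weights when the learning curve is strictly concave. We strengthen their theorem in three ways.

First, if the concave curve also has convex increments, splitting is weakly profitable under every additive, symmetric, budget-balanced and positive mechanism that ignores worthless samples. More even divisions pay more, and full splitting is a dominant strategy. Second, for curves that are only concave, we classify the Shapley weights. Every split pays exactly when the weights are superadditive, and evening out a division always pays exactly when they are convex. Third, we find the exact worst-case gain. For every weight function and concave curve, one of $K$ agents can multiply its payoff by at most $rK/(K+r-1)$ with $r$ identities. This factor is attained, every nonzero bounded curve approaches it as the datasets grow, and no mechanism in our class guarantees a smaller one.

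## 1. Introduction

Federated learning lets firms train a common model while their records stay with them. The platform running the collaboration must divide the resulting surplus, and it sees accounts rather than the firms behind them. A firm can therefore spread one dataset over several accounts and collect a payment through each.

Qi and Zhu (2024) model this problem in their multi-action collaborative federated learning (MCFL) framework. Their main result (Theorem 4.4 there) concerns the multi-choice Shapley value of Hsiao and Raghavan (1993), with weights linear in the number of samples. If the surplus is strictly concave in the total sample size, replacing one identity by two strictly raises the agent's payoff. They deduce that each identity holds a single sample in equilibrium, and they study the resulting training cost.

That theorem treats one mechanism and gives only the sign of the gain. A platform looking for a remedy faces three further questions. *(1) Which properties of a mechanism create the incentive to split? (2) Can other weights remove it, and how would an agent use a limited number of identities? (3) How large can the gain be?*

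### 1.1. Main Contributions and Outline

Theorem 4.2 derives the incentive to split from five axioms, with no formula for the mechanism. It holds at every participation profile, orders the divisions of a dataset by evenness, and bounds the gain from below with a sharp constant. Theorem 4.5 gives necessary and sufficient conditions on the Shapley weights when the curve is only concave, and it contains the theorem of Qi and Zhu. Theorem 5.1 determines the worst-case gain for every weight function. The answer does not depend on the weights, and no mechanism satisfying the axioms does better.

Section 2 reviews related work and Section 3 sets up the model. Sections 4 and 5 state the main results. Section 6 gives a numerical example, and Section 7 treats identity fees and heterogeneous data. Proofs are in the appendices.

## 2. Literature Review

**Data Splitting under Shapley Values.** Besides Qi and Zhu (2024), the closest work is Lee et al. (2025, Proposition 1). They show that a two-way split is profitable under the ordinary Shapley value of datasets when the learning curve has positive third differences, a condition they call prudence. These two results concern linear and constant weights, respectively. Han et al. (2020) study replication, in which data are copied rather than divided. Burnat and Davidson (2026) use unanimity games to show that Shapley payments are not false-name-proof.

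**Bounds on False-Name Manipulation.** For the ordinary Shapley value of a weighted voting game, Aziz et al. (2011, Theorem 5) prove the tight bound $2K/(K+1)$ for two identities. Lasisi and Allan (2014) treat more identities in that setting. Burnat and Davidson (2026, Proposition 4.3) compute the gain $rK/(K+r-1)$ in unanimity games. The constant in Theorem 5.1 is thus familiar from binary participation. To our knowledge, the upper bound is new for nonconstant weights, including linear ones. In that generality it requires concavity, whereas the voting bound does not.

**Axiomatic Cost Sharing.** Our class of mechanisms is modeled on the symmetric fixed-flow methods of Moulin and Sprumont (2005). Sprumont (2005) characterizes the discrete Aumann–Shapley method by immunity to merging and splitting, and Knudsen and Østerdal (2012) give related impossibility results. Sub- and superadditivity are known to govern such manipulations in scheduling (Moulin 2008) and in claims problems (see Schlegel 2026). Segal (2003) evaluates integration through its effect on third parties and connects it to third differences. We use that viewpoint in Theorem 4.2.

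**Integral Representations.** Our first formula for the Shapley value follows Owen (1972). For linear weights, its product distribution and a stochastic dominance argument already appear in the appendix of Qi and Zhu (2024). Our second formula applies the likelihood-ratio identity (Glynn 1990).

## 3. The MCFL Framework

We write $a\wedge b=\min\{a,b\}$, taken coordinatewise for vectors, and $|\mathbf z|=\sum_j z_j$.

### 3.1. Agent

There are $K$ agents, and agent $k$ owns $m_k\ge1$ samples. Each agent chooses how many samples to contribute and how to divide them among identities. A *division* of $m$ samples is a list $\mathbf t=(t_1,\dots,t_r)$ of positive integers with sum $m$. The *full split* is $(1,\dots,1)$. From one agent's viewpoint, the nonempty identities of the other agents are its *rivals*.

A *split* replaces an identity of size $a+b$ by two identities of sizes $a,b\ge1$. A *transfer* replaces sizes $(a,b)$ by $(a-1,b+1)$, where $a\ge b+2$. We allow $b=0$, which opens a new identity.

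A division $\mathbf t'$ is *more even* than $\mathbf t$ if it can be reached from $\mathbf t$ by transfers. This is the majorization order (Marshall et al. 2011). Every split is a sequence of transfers.

### 3.2. Platform

The platform observes a participation profile $\boldsymbol\tau$, a finitely supported vector of nonnegative integers indexed by identities. Put $N=|\boldsymbol\tau|$. A *game* on $\boldsymbol\tau$ is a real function $u$ on the integer vectors $\mathbf 0\le\mathbf z\le\boldsymbol\tau$, with $u(\mathbf 0)=0$. For $z_i\ge1$, let $\Delta_iu(\mathbf z)=u(\mathbf z)-u(\mathbf z-\mathbf e_i)$. A *mechanism* assigns a payoff $\psi_i(\boldsymbol\tau,u)$ to each identity, with $\psi_i=0$ when $\tau_i=0$.

In MCFL, $u(\mathbf z)=v(|\mathbf z|)$ for a nondecreasing *learning curve* $v$ with $v(0)=0$. We then write $\psi_i(\boldsymbol\tau,v)$. With the rivals fixed, $\Psi(\mathbf t)$ denotes the agent's total payoff from division $\mathbf t$.

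Let $\Delta v(n)=v(n)-v(n-1)$. The curve is *concave* if $\Delta^2v(n)\le0$ for $n\ge2$, and *prudent* if $\Delta^3v(n)\ge0$ for $n\ge3$. Both inequalities are strict for $\log(1+n)$, $n/(n+1)$, and $n^p$ with $0<p<1$. They are also strict for the curve of Qi and Zhu, $v(n)=v^*-c/\sqrt n$ for $n\ge1$, whenever $v^*\ge1.5c>0$.

## 4. Mechanisms and Participation Equilibrium

### 4.1. Shapley Values with General Weights

A *weight function* satisfies $0=\alpha(0)<\alpha(1)\le\alpha(2)\le\cdots$. Let $\|\mathbf z\|_\alpha=\sum_j\alpha(z_j)$ and $M_i(\mathbf z)=\{j\ne i:z_j<\tau_j\}$.

**Definition 4.1 (Multi-Choice Shapley Value; Hsiao and Raghavan 1993).**
$$
\psi_i^\alpha(\boldsymbol\tau,u)=\sum_{\substack{\mathbf z\le\boldsymbol\tau\\ z_i\ge1}}\left[\sum_{T\subseteq M_i(\mathbf z)}\frac{(-1)^{|T|}\,\alpha(z_i)}{\|\mathbf z\|_\alpha+\sum_{j\in T}[\alpha(z_j+1)-\alpha(z_j)]}\right]\Delta_iu(\mathbf z).
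$$

Linear weights, $\alpha(n)=n$, give the mechanism analyzed by Qi and Zhu. Constant weights, $\alpha(n)=1$ for $n\ge1$, give the ordinary Shapley value with each dataset as one player.

### 4.2. Properties of the Mechanisms

**Axiom 1 (Null samples).** If $\boldsymbol\tau'\le\boldsymbol\tau$ and $u(\mathbf z)=u(\mathbf z\wedge\boldsymbol\tau')$ for all $\mathbf z$, then $\psi(\boldsymbol\tau,u)=\psi(\boldsymbol\tau',u)$, with $u$ restricted to the smaller profile on the right.

**Axiom 2 (Symmetry).** Relabeling the identities relabels their payoffs.

**Axiom 3 (Additivity).** $\psi(\boldsymbol\tau,u+u')=\psi(\boldsymbol\tau,u)+\psi(\boldsymbol\tau,u')$.

**Axiom 4 (Budget balance).** $\sum_i\psi_i(\boldsymbol\tau,u)=u(\boldsymbol\tau)$.

**Axiom 5 (Positivity).** If $\Delta_iu\ge0$ everywhere, then $\psi_i(\boldsymbol\tau,u)\ge0$.

We call a mechanism *regular* if it satisfies Axioms 1–5. Axiom 1 says that contributions beyond the level at which an identity's data stop mattering change no payment.

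**Proposition 4.1.** *The mechanism $\psi^\alpha$ is regular for every weight function $\alpha$.*

Mixtures and pointwise limits of regular mechanisms are regular. So is any rule that gives each identity an independent copy of one random arrival schedule, breaks ties by random priority, and pays expected marginal contributions. Serial cost sharing (Moulin and Shenker 1992) is an example.

### 4.3. Vulnerability of All Regular Mechanisms

Our first result shows that the axioms alone create the incentive to split.

**Theorem 4.2 (Vulnerability of Regular Mechanisms).** *Let $\psi$ be regular and let $v$ be concave and prudent. Fix any $J\ge1$ rivals.*

*(i) If $\mathbf t'$ is more even than $\mathbf t$, every rival receives weakly less under $\mathbf t'$, and $\Psi(\mathbf t')\ge\Psi(\mathbf t)$.*

*(ii) If $\mathbf t'$ arises from $\mathbf t$ by one split, then*
$$
\Psi(\mathbf t')-\Psi(\mathbf t)\ \ge\ \frac J6\,\min_{3\le n\le N}\Delta^3v(n).
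$$

In particular, an agent limited to $r\le m$ identities does best by using all of them, with sizes differing by at most one. This choice is optimal whatever the mechanism and the rivals. A bounded prudent curve is automatically concave, so for bounded utilities the theorem extends the result of Lee et al. (2025) from constant weights to all regular mechanisms.

The proof pads two identities with null samples until they are interchangeable. It then compares a rival's marginal contributions, summed over the two labelings.

**Corollary 4.3.** *Under a regular mechanism and a concave, prudent curve, contributing all samples and splitting them fully is a weakly dominant strategy. If $K\ge2$, $\Delta v>0$ and $\Delta^3v>0$, this is the unique Nash equilibrium.*

The fragmented equilibrium found by Qi and Zhu therefore survives every change of mechanism within the class.

Axiom 1 cannot be weakened to the usual null player axiom. The discrete Aumann–Shapley method, which treats each sample as a player, satisfies that axiom and Axioms 2–5. It pays $\tau_iv(N)/N$ and is neutral to splitting (Sprumont 2005, Lee et al. 2025).

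The conditions on the curve are also sharp.

**Proposition 4.4.** *Let $\alpha(1)=1$ and $\alpha(2)=w$. Under $\psi^\alpha$, the gain from splitting two samples against one rival with one sample is*
$$
-\tfrac16\Delta^2v(2)-\Big(\tfrac13-\tfrac1{w+1}\Big)\Delta^2v(3).
$$
*This equals $\Delta^3v(3)/6$ for constant weights and $-\Delta^2v(2)/6$ for linear weights.*

Thus the constant $1/6$ cannot be increased. Moreover, if the platform already holds $n_0$ public samples, the relevant curve is $v(n_0+\cdot)-v(n_0)$. By Theorem 4.2 and Proposition 4.4, splitting is weakly profitable for all $n_0$, all profiles and all regular mechanisms if and only if $v$ is concave and prudent.

### 4.4. Vulnerability under Concavity Alone

Without prudence, the weights matter.

**Theorem 4.5 (Classification of Shapley Weights).** *For $\psi^\alpha$, each property below holds for all concave curves, all dataset sizes and all rivals if and only if the stated condition holds.*

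*(i) The full split maximizes $\Psi$ $\iff$ $\alpha(n)\ge n\alpha(1)$ for all $n$.*

*(ii) Every split weakly raises $\Psi$ $\iff$ $\alpha(a+b)\ge\alpha(a)+\alpha(b)$ for all $a,b\ge1$.*

*(iii) Every transfer weakly raises $\Psi$ $\iff$ $\alpha(n+1)+\alpha(n-1)\ge2\alpha(n)$ for all $n\ge1$.*

*When a condition holds, the corresponding improvements are strict if $v$ is strictly concave and a rival is present. When it fails, the property fails for some strictly increasing, strictly concave curve.*

Linear weights satisfy all three conditions with equality. Part (ii) recovers the theorem of Qi and Zhu, and part (iii) strengthens it for their own mechanism.

The conditions are distinct. The weights $\lfloor3n/2\rfloor$ satisfy (ii) but not (iii). The weights $\alpha(1)=1$, $\alpha(n)=n+1$ for $n\ge2$, satisfy (i) but not (ii).

## 5. The Gain from Data Splitting

We now turn to the size of the gain. Consider an agent with $m$ samples and $K-1\ge1$ rivals of arbitrary sizes. Let $H=\Psi((m))$ be its payoff with one identity.

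**Theorem 5.1 (Exact Worst-Case Gain).** *Let $\mathbf t$ divide the $m$ samples among $r$ identities.*

*(i) Under $\psi^\alpha$, for every weight function and every concave curve,*
$$
\Psi(\mathbf t)\le\frac{rK}{K+r-1}\,H.
$$

*(ii) Consider any regular mechanism and any learning curve. If the $r$ identities and all rivals hold at least $n$ samples each, and $v(n)>0$, then*
$$
\frac{\Psi(\mathbf t)}H\ge\frac{rK}{K+r-1}\cdot\frac1{1+K\,(v(N)/v(n)-1)}.
$$

Taking $v(\cdot)=\min\{\cdot,1\}$ and $n=1$ in (ii) shows that (i) is attained for every profile and every division. It also shows that no regular mechanism guarantees a smaller factor.

The worst case is typical of large datasets. For a bounded nonzero curve, $v(N)/v(n)\to1$ as $n\to\infty$. With ten agents, for example, a second identity then raises the Shapley payoff by a factor tending to $20/11$, whatever the weights.

The key to (i) is a merging inequality (Lemma B.1). When one identity absorbs the agent's other identities, its payoff rises by at least as much as any rival's. Budget balance turns this into the bound.

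For constant weights, the proof needs no concavity and recovers the bound of Aziz et al. (2011). For general weights, concavity cannot be dropped (Appendix B.3).

## 6. Numerical Illustration

Table 1 reports the payoff of an agent with four samples facing one rival with one sample. The entries are computed from formula (A.1) and rounded.

**Table 1.** Payoff $\Psi(\mathbf t)$ as the division becomes more even.

| Curve | Weights | $(4)$ | $(3,1)$ | $(2,2)$ | $(2,1,1)$ | $(1,1,1,1)$ |
|---|---|---|---|---|---|---|
| $60n/(n+1)$ | constant | 34.00 | 37.17 | 37.67 | 39.00 | 40.00 |
| $60n/(n+1)$ | linear | 32.37 | 36.22 | 36.63 | 38.57 | 40.00 |
| $n\wedge4$ | constant | 3.50 | 3.33 | 3.33 | 3.25 | 3.20 |
| $n\wedge4$ | linear | 3.20 | 3.20 | 3.20 | 3.20 | 3.20 |

The first curve is prudent, so both of its rows increase. The second is concave but not prudent. There, splitting loses money under constant weights, which are not superadditive, and is neutral under linear weights.

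## 7. Extensions

### 7.1. Fees on Identities

A platform might deter splitting by charging the same fee for every identity. Suppose $K\ge2$, $m_k\ge2$, and the other agents contribute all their data honestly. Agent $k$ cannot profit from dividing its data exactly when the fee is at least
$$
\kappa_k=\max_{\mathbf t:\ r\ge2}\frac{\Psi(\mathbf t)-H}{r-1}.
$$

**Proposition 7.1.** *Under any $\psi^\alpha$ and any concave curve, $\kappa_k\le\frac{K-1}{K+1}H$. Under any regular mechanism and any curve with finite limit $v^*$,*
$$
\liminf_{\min_jm_j\to\infty}\kappa_k\ge\frac{K-1}{K+1}\cdot\frac{v^*}K.
$$

With large datasets, a deterrent fee therefore leaves the $K$ honest agents asymptotically at most the fraction $2/(K+1)$ of the surplus.

### 7.2. Heterogeneous Agents

Suppose the game is $F(n,\mathbf y)$, where $n$ counts the agent's samples across its identities and $\mathbf y$ lists the rivals' counts.

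**Proposition 7.2.** *Suppose $n\mapsto\Delta_iF(n,\mathbf y)$ is nonincreasing for every rival $i$ and every $\mathbf y$. Then each weight condition in Theorem 4.5 still implies the corresponding weak improvement. If these functions are also convex, Theorem 4.2(i) holds.*

Both conditions hold for the information gain $\log\det\Sigma$, where $\Sigma=I+\sum_kn_kA_k$ and each $A_k$ is positive semidefinite.

## 8. Conclusions

On concave, prudent learning curves, every regular mechanism rewards data splitting. Reweighting the Shapley value changes which other concave curves are vulnerable, but it leaves the worst-case gain at $rK/(K+r-1)$. To remove the incentive, a platform must give up an axiom. The marginal contribution mechanism studied by Qi and Zhu is not budget balanced, while the discrete Aumann–Shapley method violates Axiom 1.

We do not know whether the upper bound in Theorem 5.1(i) holds for every regular mechanism.

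## Appendix A. Proofs for Section 4

**Additional Notation.** Let $\xi_j$ be independent exponential variables of mean one. For $s>0$, define
$$
Y_j=\sup\{n\ge0:s\alpha(n)\le\xi_j\}\in\{0,1,\dots,\infty\},\qquad Z_j=Y_j\wedge\tau_j.
$$
We suppress the dependence on $s$. Then $G(n):=\Pr(Y_j\ge n)=e^{-s\alpha(n)}$. The symbols $Y,Y'$ denote independent copies of $Y_j$.

### A.1. Proof of Proposition 4.1

We begin with two integral formulas.

**Lemma A.1.** *For every game $u$,*
$$
\psi_i^\alpha(\boldsymbol\tau,u)=\int_0^\infty\sum_{l=1}^{\tau_i}\alpha(l)e^{-s\alpha(l)}\,\mathbb E[\Delta_iu(l,\mathbf Z_{-i})]\,ds, \tag{A.1}
$$
$$
\psi_i^\alpha(\boldsymbol\tau,u)=\int_0^\infty\mathbb E[(\xi_i-1)u(\mathbf Z)]\,\frac{ds}s. \tag{A.2}
$$

*Proof.* We have $\Pr(Z_j=z_j)=G(z_j)-\mathbf 1\{z_j<\tau_j\}G(z_j+1)$. Expand the product of these probabilities over $j\ne i$. The coefficient of $\Delta_iu(\mathbf z)$ in the integrand of (A.1) is then
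$$
\alpha(z_i)\sum_{T\subseteq M_i(\mathbf z)}(-1)^{|T|}\exp\Big(-s\Big[\|\mathbf z\|_\alpha+\sum_{j\in T}\big(\alpha(z_j+1)-\alpha(z_j)\big)\Big]\Big).
$$
Integrating over $s$ gives Definition 4.1.

For (A.2), write
$$
u(\mathbf Z)=u(0,\mathbf Z_{-i})+\sum_{l=1}^{\tau_i}\mathbf 1\{\xi_i\ge s\alpha(l)\}\Delta_iu(l,\mathbf Z_{-i}).
$$
The variable $\xi_i$ is independent of $\mathbf Z_{-i}$, and $\mathbb E[(\xi_i-1)\mathbf 1\{\xi_i\ge c\}]=ce^{-c}$ for $c\ge0$. Hence the two integrands agree. ∎

*Proof of Proposition 4.1.* Symmetry and linearity are immediate, and (A.1) gives positivity. The games $u_{\mathbf y}(\mathbf z)=\mathbf 1\{\mathbf z\ge\mathbf y\}$, for $\mathbf 0\ne\mathbf y\le\boldsymbol\tau$, form a basis. By (A.1),
$$
\psi_i^\alpha(\boldsymbol\tau,u_{\mathbf y})=\alpha(y_i)/\|\mathbf y\|_\alpha. \tag{A.3}
$$
These shares sum to one, which gives budget balance.

Now suppose $u(\mathbf z)=u(\mathbf z\wedge\boldsymbol\tau')$. Expand the restriction of $u$ in the games $u_{\mathbf y}$ with $\mathbf y\le\boldsymbol\tau'$. The same expansion holds on $\boldsymbol\tau$, because $u_{\mathbf y}(\mathbf z\wedge\boldsymbol\tau')=u_{\mathbf y}(\mathbf z)$ for these $\mathbf y$. Axiom 1 follows since (A.3) does not depend on the profile. ∎

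### A.2. Proof of Theorem 4.2

The following pointwise inequality is the core of the argument.

**Lemma A.2.** *Let $\phi$ be nonincreasing on $\{0,\dots,a+b\}$, with all second differences at least $\gamma\ge0$. For integers $y,y'\ge0$, put*
$$
\Lambda_{a,b}=\phi\big((y\wedge a)+(y'\wedge b)\big)+\phi\big((y'\wedge a)+(y\wedge b)\big).
$$

*(i) If $a\ge b+1$, then $\Lambda_{a,b}\ge\Lambda_{a-1,b+1}$.*

*(ii) If $a,b\ge1$, then $\Lambda_{a+b,0}-\Lambda_{a,b}\ge\gamma\,\mathbf 1\{\text{exactly one of }y,y'\text{ is positive}\}$.*

*Proof.* The function $\delta(n)=\phi(n-1)-\phi(n)$ is nonnegative and nonincreasing. With each sum running over the two terms $x=y$ and $x=y'$,
$$
\begin{aligned}
\Lambda_{a-1,b}-\Lambda_{a,b}&=\sum_x\mathbf 1\{x\ge a\}\,\delta\big(a+(\bar x\wedge b)\big),\\
\Lambda_{a-1,b}-\Lambda_{a-1,b+1}&=\sum_x\mathbf 1\{x\ge b+1\}\,\delta\big(b+1+(\bar x\wedge(a-1))\big),
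\end{aligned}
$$
where $\bar x$ is the other member of the pair. The second sum is termwise at least the first. Indeed, $a\ge b+1$, and the arguments of $\delta$ satisfy
$$
(b+1+\bar x)\wedge(a+b)\le(a+\bar x)\wedge(a+b).
$$
This proves (i).

Since $\Lambda_{a,b}=\Lambda_{b,a}$, repeated use of (i) gives $\Lambda_{a+b,0}\ge\Lambda_{a,b}$. By symmetry, it remains to treat $y\ge1$ and $y'=0$. Put $p=y\wedge a$ and $q=y\wedge b$. Then $y\wedge(a+b)\le p+q$, so
$$
\Lambda_{a+b,0}-\Lambda_{a,b}\ge\phi(p+q)+\phi(0)-\phi(p)-\phi(q).
$$
The right side is a sum of $pq\ge1$ second differences of $\phi$. ∎

*Proof of Theorem 4.2.* Call the two affected identities 1 and 2, and fix a rival $i$. Let $P_i(a,b)$ be its payoff when they have sizes $a$ and $b$. Let $\hat{\boldsymbol\tau}$ be the profile in which both have size $a+b$ and all other sizes are unchanged. On this profile, define
$$
u_{a,b}(\mathbf z)=v\big((z_1\wedge a)+(z_2\wedge b)+R\big),\qquad R=\sum_{j\ne1,2}z_j.
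$$
Axiom 1 gives $\psi_i(\hat{\boldsymbol\tau},u_{a,b})=P_i(a,b)$, and Axiom 2 gives $P_i(a,b)=P_i(b,a)$. Therefore
$$
2P_i(a,b)=\psi_i(\hat{\boldsymbol\tau},U_{a,b}),\qquad U_{a,b}=u_{a,b}+u_{b,a}.
$$

For $z_i\ge1$, the marginal contribution $\Delta_iU_{a,b}(\mathbf z)$ equals $\Lambda_{a,b}$ with $(y,y')=(z_1,z_2)$ and $\phi(n)=\Delta v(n+R)$. Here $1\le R\le N-a-b$. Thus Lemma A.2 applies with $\gamma=\min_{3\le n\le N}\Delta^3v(n)$.

For a transfer, part (i) of the lemma gives $\Delta_i(U_{a,b}-U_{a-1,b+1})\ge0$. Additivity and positivity yield $P_i(a,b)\ge P_i(a-1,b+1)$. The total surplus is unchanged, so budget balance proves (i).

For (ii), let $w_S(\mathbf z)=\gamma\,\mathbf 1\{z_j\ge1\text{ for all }j\in S\}$. By Axioms 1, 2 and 4, each member of $S$ receives $\gamma/|S|$ in this game. Put $w=w_{\{i,1\}}+w_{\{i,2\}}-2w_{\{i,1,2\}}$. Then
$$
\psi_i(\hat{\boldsymbol\tau},w)=\gamma/3,\qquad \Delta_iw=\gamma\,\mathbf 1\{z_i=1\}\,\mathbf 1\{\text{exactly one of }z_1,z_2\text{ is positive}\}.
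$$
Part (ii) of the lemma gives $\Delta_i(U_{a+b,0}-U_{a,b}-w)\ge0$. Hence $P_i(a+b,0)-P_i(a,b)\ge\gamma/6$. Summing over the rivals completes the proof. ∎

### A.3. Proof of Corollary 4.3

Suppose the agent adds one sample to identity $a$. On $\boldsymbol\tau+\mathbf e_a$, consider the game $u(\mathbf z)=v(|\mathbf z\wedge\boldsymbol\tau|)-v(|\mathbf z|)$. For a rival $i$, $\Delta_iu$ equals $-\Delta^2v(|\mathbf z|)\ge0$ when $z_a=\tau_a+1$, and vanishes otherwise. By Axioms 1, 3 and 5, no rival's payoff rises. Budget balance shows that the agent gains at least $\Delta v(N+1)\ge0$.

Together with Theorem 4.2(i), this proves dominance. If there are no rivals, the agent receives $v(N)$ under every division.

Under the strict hypotheses, withholding is strictly dominated, so every agent faces a rival in equilibrium. Theorem 4.2(ii) then makes the full split the only best response. ∎

### A.4. Proof of Proposition 4.4

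Write $d_n=\Delta v(n)$ and substitute $x=e^{-s}$ in (A.1). Before the split, the rival receives
$$
\int_0^1\big[(1-x)d_1+(x-x^w)d_2+x^wd_3\big]\,dx.
$$
After the split, it receives $(d_1+d_2+d_3)/3$ by symmetry. The agent gains the difference, which is $\frac16(d_1-d_2)+\big(\frac13-\frac1{w+1}\big)(d_2-d_3)$. ∎

### A.5. Proof of Theorem 4.5

We first reduce payoff comparisons to comparisons of tail probabilities.

**Lemma A.3.** *Let $v$ be concave. Suppose the agent replaces some identities by others of the same total size. Let $X$ and $X'$ be the sums of $Z_j$ over the old and new identities, respectively. If $\Pr(X'\ge n)\ge\Pr(X\ge n)$ for all $n$ and $s$, then $\Psi$ weakly rises. It rises strictly if, in addition, $v$ is strictly concave, a rival is present, and $\mathbb EX'>\mathbb EX$ for all $s$.*

*Proof.* Fix a rival $i$. Let $W$ be the sum of $Z_j$ over the unchanged identities other than $i$. By independence, the expectation in (A.1) is
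$$
\mathbb E\Delta v(l+W+X)=\mathbb E\Delta v(l+W)+\sum_{n\ge1}\Pr(X\ge n)\,\mathbb E\Delta^2v(l+W+n).
$$
It weakly falls when $X'$ replaces $X$. Under the additional hypotheses, some tail inequality is strict and has a negative coefficient. Budget balance finishes the proof. ∎

*Proof of Theorem 4.5.* We verify the hypotheses of Lemma A.3 in each case and then prove necessity.

**Step 1: Full splitting.** Replace an identity of size $a\ge2$ by singletons. Then $X=Y\wedge a$, and $X'$ is binomial with parameters $a$ and $G(1)$. For $n\le a$,
$$
\Pr(X'\ge n)\ge G(1)^n\ge G(n)=\Pr(X\ge n).
$$
Also $\mathbb EX'=aG(1)>\sum_{n=1}^aG(n)=\mathbb EX$. Apply this to each identity in turn.

**Step 2: Superadditive weights.** Let $X=Y\wedge(a+b)$ and $X'=(Y\wedge a)+(Y'\wedge b)$. For $n\le a+b$, put $p=n\wedge a$. Then
$$
\Pr(X'\ge n)\ge G(p)G(n-p)\ge G(n)=\Pr(X\ge n).
$$
The means differ by $\sum_{j=1}^b[G(j)-G(a+j)]>0$.

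**Step 3: Convex weights.** Let $d=a-b-1\ge1$, and define
$$
X=(Y\wedge a)+(Y'\wedge b),\qquad X'=(Y\wedge(a-1))+(Y'\wedge(b+1)).
$$
Each exceeds $(Y\wedge(a-1))+(Y'\wedge b)$ by at most one. Comparing both with that variable gives, for $j=n-a$,
$$
\begin{aligned}
\Pr(X'\ge n)-\Pr(X\ge n)={}&G(b+1)\Pr\big(Y\wedge(b+d)=j+d\big)\\
&-G(b+1+d)\Pr(Y\wedge b=j).
\end{aligned}
$$
The subtracted term vanishes unless $0\le j\le b$. Put $\rho(j)=G(j+d)/G(j)$, which is nonincreasing because $\alpha$ is convex. It suffices to show that
$$
\Pr\big(Y\wedge(b+d)=j+d\big)\ge\rho(b+1)\Pr(Y\wedge b=j)\qquad(0\le j\le b).
$$
For $j=b$, the left side is $\rho(b)G(b)\ge\rho(b+1)G(b)$. For $j<b$, it is
$$
\rho(j)G(j)-\rho(j+1)G(j+1)\ge\rho(j+1)\,[G(j)-G(j+1)],
$$
and $\rho(j+1)\ge\rho(b+1)$. Finally, the means differ by $G(b+1)-G(a)>0$, since convex weights are strictly increasing.

**Step 4: Necessity.** Take one rival with one sample, and let $v(n)=n\wedge(N-1)$. Then $v(|\mathbf z|)=|\mathbf z|-u_{\boldsymbol\tau}(\mathbf z)$. By (A.1) and (A.3),
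$$
\Psi(\mathbf t)=m-\frac{\|\mathbf t\|_\alpha}{\|\mathbf t\|_\alpha+\alpha(1)}.
$$
Thus a move weakly raises $\Psi$ exactly when it weakly lowers $\|\mathbf t\|_\alpha$. The moves
$$
(n)\to(1,\dots,1),\qquad(a+b)\to(a,b),\qquad(n+1,n-1)\to(n,n)
$$
give the three conditions. By linearity, a strict loss persists after adding $\varepsilon\sqrt n$ to $v$ for small $\varepsilon>0$. ∎

## Appendix B. Proofs for Section 5

### B.1. The Merging Inequality

Let $p_a$ be the payoff of the agent's identity $a$ under $\mathbf t$. Let $q_i$ and $q_i^0$ be the payoffs of rival $i$ under $\mathbf t$ and $(m)$, respectively.

**Lemma B.1.** *Under any $\psi^\alpha$ and any concave learning curve, $H-p_a\ge q_i^0-q_i$ for all $a$ and $i$.*

*Proof.* Give the merged identity the label $a$, and let $M=\tau_i$. Let $W$ be the sum of $Z_j$ over the other rivals. Let $V$ be the sum of $Z_j$ over the agent's other identities under $\mathbf t$. Then $0\le V\le m-t_a$, and $(V,W)$ is independent of $(\xi_a,\xi_i)$.

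For integers $t,c\ge0$, define
$$
f_{t,c}(y,y')=v\big(W+c+(y\wedge t)+(y'\wedge M)\big),\qquad D_{t,c}(y,y')=f_{t,c}(y,y')-f_{t,c}(y',y).
$$
Subtract formula (A.2) for $i$ from that for $a$. Exchanging $\xi_a$ and $\xi_i$ on the event $\xi_a<\xi_i$ gives
$$
\begin{aligned}
p_a-q_i&=\int_0^\infty\mathbb E\big[(\xi_a-\xi_i)^+D_{t_a,V}(Y_a,Y_i)\big]\frac{ds}s,\\
H-q_i^0&=\int_0^\infty\mathbb E\big[(\xi_a-\xi_i)^+D_{m,0}(Y_a,Y_i)\big]\frac{ds}s.
\end{aligned}
$$
Since $\xi_a>\xi_i$ implies $Y_a\ge Y_i$, it suffices to prove $D_{t_a,V}(y,y')\le D_{m,0}(y,y')$ for all $\infty\ge y\ge y'\ge0$.

Fix such $y,y'$. Terms with a zero indicator are read as zero below. For $c\ge1$,
$$
\begin{aligned}
D_{t+1,c-1}-D_{t,c}={}&\mathbf 1\{y'\le t\}\,\Delta v\big(W+c+y'+(y\wedge M)\big)\\
&-\mathbf 1\{y\le t\}\,\Delta v\big(W+c+y+(y'\wedge M)\big).
\end{aligned}\tag{B.1}
$$
If $y>t$, this is nonnegative because $v$ is nondecreasing. If $y\le t$, both indicators equal one and $y'+(y\wedge M)\le y+(y'\wedge M)$, so it is nonnegative by concavity.

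Similarly,
$$
\begin{aligned}
D_{t+1,0}-D_{t,0}={}&\mathbf 1\{y>t\}\,\Delta v\big(W+t+1+(y'\wedge M)\big)\\
&-\mathbf 1\{y'>t\}\,\Delta v\big(W+t+1+(y\wedge M)\big).
\end{aligned}\tag{B.2}
$$
This is nonnegative by monotonicity if $y'\le t$, and by concavity if $y'>t$.

Applying (B.1) $V$ times and then (B.2) $m-t_a-V$ times yields
$$
D_{t_a,V}\le D_{t_a+V,0}\le D_{m,0}. \qquad∎
$$

For constant weights, $y,y'\in\{0,\infty\}$. A subtracted term in (B.1) or (B.2) is then present only when $y=y'$, in which case it cancels. The lemma therefore holds for every nondecreasing curve under constant weights.

### B.2. Proof of Theorem 5.1

Write $S=\Psi(\mathbf t)=\sum_ap_a$. Budget balance gives $\sum_i(q_i^0-q_i)=S-H$. Summing Lemma B.1 over the $K-1$ rivals gives
$$
S-H\le(K-1)(H-p_a).
$$
Summing over the $r$ identities gives $r(S-H)\le(K-1)(rH-S)$. This rearranges to (i).

For (ii), write $v=v_1+v_2$ with $v_1(j)=v(j\wedge n)$. In the game given by $v_1$, every identity's samples beyond the $n$th are null. By Axioms 1, 2 and 4, the identities share $v(n)$ equally.

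The curve $v_2$ is nondecreasing. Its payoffs are therefore nonnegative, and they sum to $v(N)-v(n)$. Hence
$$
S\ge\frac{r\,v(n)}{K+r-1},\qquad\frac{v(n)}K\le H\le\frac{v(n)}K+v(N)-v(n). \tag{B.3}
$$
Dividing proves (ii). ∎

### B.3. Concavity Cannot Be Dropped

Let $v(n)=\mathbf 1\{n\ge6\}$. The agent has six samples, and three rivals have two each. Set $\alpha(n)=1$ for $1\le n\le3$ and $\alpha(n)=w$ for $n\ge4$.

After the split $(3,3)$, the payoffs are the ordinary Shapley values of the voting game with quota 6 and sizes $(3,3,2,2,2)$. The agent receives $1/2$.

Without the split, let $w\to\infty$ in (A.1). The terms with $l\ge4$ concentrate at $s=0$, where the rivals already supply six samples, so these terms vanish. The remaining terms give the Shapley value of the first player in the game with sizes $(3,2,2,2)$, which is $1/4$.

The gain factor thus tends to $2$, whereas $rK/(K+r-1)=8/5$.

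## Appendix C. Proofs for Section 7

*Proof of Proposition 7.1.* For $r\ge2$, Theorem 5.1(i) gives
$$
\frac{\Psi(\mathbf t)-H}{r-1}\le\frac{K-1}{K+r-1}H\le\frac{K-1}{K+1}H.
$$
For the lower bound, divide the agent's data as evenly as possible between two identities. Applying (B.3) with $n=\lfloor\min_jm_j/2\rfloor$ gives
$$
\kappa_k\ge\Big(\frac2{K+1}-\frac1K\Big)v(n)-\big(v^*-v(n)\big).
$$
Let $n\to\infty$. ∎

*Proof of Proposition 7.2.* The proofs of Theorem 4.2(i) and of the weak inequality in Lemma A.3 use only two features of the game. One is that redividing the agent's data leaves the total surplus unchanged. The other is the shape of a rival's marginal contribution as a function of the agent's count. Lemma A.3 needs this function to be nonincreasing, and Lemma A.2(i) also needs it to be convex. Both proofs therefore apply with $\Delta_iF$ in place of $\Delta v$.

For $F=\log\det\Sigma$ and $i\ne k$, differentiation gives
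$$
\begin{aligned}
\partial_k\partial_iF&=-\operatorname{tr}(\Sigma^{-1}A_k\Sigma^{-1}A_i)\le0,\\
\partial_k^2\partial_iF&=2\operatorname{tr}(\Sigma^{-1}A_k\Sigma^{-1}A_k\Sigma^{-1}A_i)\ge0.
\end{aligned}
$$
The signs hold because each trace is that of a product of two positive semidefinite matrices. Integrating over a unit step in $n_i$ verifies both conditions. ∎
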